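# A Sharp Participation Threshold for Deterministic Federated Newton-Type Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

When one device solves every subproblem, DANE converges at a rate set by the similarity of the local objectives and not by their condition number. FedDANE draws new solvers at each update, and Li et al. traced its poor performance to low participation and heterogeneity. We show that these two causes interact through a sharp threshold.

Suppose the local objectives are convex, differentiable and Lipschitz, their condition number relative to the global objective is at most $1/\rho$, and each device solves subproblems in at most $m$ rounds. If $\rho>1/(m+1)$ and enough devices are available, a deterministic variant of FedDANE reaches accuracy $\epsilon$ in $O(\log(1/\epsilon))$ rounds. If $\rho<1/(m+1)$, then with enough devices and in high enough dimension, every deterministic method with gradient and local-solve oracles needs $\Omega(\epsilon^{-2/7})$ rounds.

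Under random sampling and a one-sided similarity assumption, the same threshold governs FedDANE with one solver per update and constant parameters. Below it, that method can stall for $\Omega(\kappa^{1/6})$ updates at condition number $\kappa$, even when all devices share a minimizer. Above it, a randomized variant also handles finite local samples, sampled gradients and non-smooth losses.

## I. Introduction

Newton-type methods are attractive in distributed learning because they can spend local computation to remove the condition number from the communication cost. DANE [1, 2] does this with a gradient correction: a device minimizes its own objective after replacing its local gradient with the global one.

Li et al. [3] adapted this idea to federated networks, where few devices are available at a time. Their method, FedDANE, performed worse than FedAvg [4] and FedProx [5] on heterogeneous data. They named low participation and heterogeneity as the causes, suggested several repairs, and called for a theory of the two effects.

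One feature of FedDANE is easy to overlook: the devices that solve the subproblem change at every update. Beyond quadratics, the condition-number-free analysis of DANE views it as mirror descent, with one local objective as a fixed mirror map. FedDANE changes this map at each step. We ask how long a solver must stay for Newton-type convergence to survive.

Let $\rho\in(0,1]$ measure the similarity of local and global curvature, and let $m$ be the number of rounds in which a device can act as a solver. The answer depends on the sign of
$$\rho\,(m+1)-1 .$$

- **Above the threshold,** with exact gradients, FedDANE with one solver at a time converges linearly on differentiable convex problems. Its rate depends only on $\rho$ and $m$ (Theorem 3).
- **Below the threshold,** no deterministic method in our oracle model avoids a polynomial number of rounds on high-dimensional Lipschitz problems (Theorem 4). This is our main result. It holds even if all devices report exact gradients and the server chooses the solvers. It needs no span assumption.
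- **Random sampling does not move the threshold** for single-solver FedDANE with constant parameters, under one-sided similarity. Below it, the method stalls on smooth, strongly convex problems that FedProx solves in one round (Theorem 6).
- **The positive result has a statistical version** for convex Lipschitz losses. It suffices that each device's data distribution contains a $\rho$ fraction of the global one (Theorem 7).

Neither cause is fatal alone. Any fixed $\rho>0$ is tolerated if solvers stay for about $1/\rho$ rounds, and one-time solvers are tolerated if $\rho>1/2$.

## II. Related Work

**DANE and Relative Smoothness.** Shamir et al. [1] observed the link between DANE and mirror descent, and Hendrikx et al. [6] developed it with a preconditioner held by the server. The underlying theory is that of relative smoothness [7, 8]. Our upper bounds use its standard three-point inequality, together with a restart from a random iterate as in SVRG [9]. These analyses keep one mirror map throughout.

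**Similarity with Partial Participation.** SCAFFOLD [10], SVRP [11] and S-DANE [12] exploit additive bounds of the form $\|\nabla^2F_k-\nabla^2f\|\le\delta$. Recent work studies Hessian similarity with client selection [13] and with capped participation [14]. When local curvatures differ by a constant factor, as they may here, $\delta$ can be comparable to the smoothness constant. Additive bounds then do not remove the condition number. Khandelwal et al. [15] study a different failure of gradient correction, related to the edge of stability.

**Lower Bounds.** Arjevani and Shamir [16] prove round lower bounds under a structural restriction on local computation. Woodworth et al. [17] give oracle lower bounds for general patterns of parallel computation. The closest work to ours is that of Dragomir et al. [18], who show that Bregman methods with a fixed mirror map cannot be accelerated. Like them, we build hard functions from strict interpolation data [19], and we use a resisting oracle in the sense of [20]. To our knowledge, no earlier lower bound separates persistent solvers from changing ones.

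## III. Methods

### A. Problem Setup

We minimize
$$f(w)=\sum_k p_kF_k(w),\qquad w\in\mathbb R^d,$$
where the weights $p_k\ge0$ sum to one. Until Section IV-D, each $F_k$ is convex and differentiable. Let $w^*$ minimize $f$ and put $f^*=f(w^*)$. We write
$$D_h(u,w)=h(u)-h(w)-\langle\nabla h(w),u-w\rangle$$
and measure progress by
$$\Phi(w)=\langle\nabla f(w),w-w^*\rangle=f(w)-f^*+D_f(w^*,w).$$
If $f$ is $G$-Lipschitz and $\|w^*\|\le R$, then $\Phi(0)\le GR$.

### B. Preliminaries: DANE and FedDANE

Given a point $w$ and an estimate $g$ of $\nabla f(w)$, device $k$ solves
$$\min_u\;F_k(u)+\langle\eta g-\nabla F_k(w),u\rangle+\frac\mu2\|u-w\|^2.\tag{1}$$
DANE uses the exact gradient and the same solvers at each update. FedDANE takes $\eta=1$, estimates $g$ from one random set of devices, and averages the solutions of a second set.

### C. Proposed Method: FedDANE with Sessions

To isolate the effect of changing solvers, Algorithm 1 uses exact gradients and keeps one solver for a *session* of $m$ updates.

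> **Algorithm 1: FedDANE with sessions**
>
> **Input:** $w^0,\eta,\mu,m,J$. For $t=1,\dots,J$:
>
> 1. Draw a device $k$ with probability $p_k$ and set $u_0=w^{t-1}$.
> 2. For $i=1,\dots,m$, let $u_i$ solve (1) on device $k$, with $w=u_{i-1}$ and $g=\nabla f(u_{i-1})$.
> 3. Choose $w^t$ uniformly from $u_1,\dots,u_m$.

## IV. Analysis

Write $h\preceq h'$ if $h'-h$ is convex. For twice differentiable functions, this is the pointwise order of the Hessians.

**Definition 1 (Overlap and Similarity).** The devices have *overlap $\rho$* if $\rho f\preceq F_k$ for all $k$. They are *$\rho$-similar* if $\rho b f\preceq F_k\preceq bf$ for all $k$, for a known constant $b\ge1$.

Similarity implies overlap. Neither assumption bounds the condition number of $f$.

**Definition 2 ($m$-visit Method).** A method interacts with the devices through rounds of two kinds.

- In a *gradient round*, it names a finite list of points. It learns the value and gradient of every $F_k$ at each of them.
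- In a *solver round*, it names one device $k$ and queries that device alone, adaptively. A query asks either for the value and gradient of $F_k$ at a point, or for the minimizer of $F_k+\psi$, where $\psi$ is any closed, proper, strongly convex function.

The method is *$m$-visit* if no device is used in more than $m$ solver rounds. Each point listed in a gradient round counts as one query. Computation, memory and message sizes are unrestricted.

An update with $K$ solvers counts as $K$ solver rounds.

### A. Above the Threshold

Put
$$q=\frac{1-\rho}{m\rho},$$
so that $q<1$ exactly when $\rho>1/(m+1)$.

**Theorem 3 (Convergence).**

(a) *Suppose the devices have overlap $\rho$ and $w^*$ is unique. Algorithm 1 with $\eta=\rho$ and $\mu=0$ satisfies $\mathbb E\,\Phi(w^J)\le q^J\Phi(w^0)$. If $q=1$, it also satisfies $\mathbb Ef(w^J)-f^*\le\Phi(w^0)/J$.*

(b) *Suppose the devices are $\rho$-similar and $G$-Lipschitz, $\|w^*\|\le R$, and $q<1$. For $0<\epsilon\le GR$, let $J=\max\{1,\lceil\log(2GR/\epsilon)/\log(1/q)\rceil\}$. Using any $J$ distinct solvers in any order, a deterministic $m$-visit method reaches error $\epsilon$ in $2mJ$ rounds.*

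The short proof is in Appendix A.

### B. Below the Threshold: All Deterministic Methods

**Theorem 4 (Lower Bound).** *Let $0<\rho<1/(m+1)$. There are constants $b>1$, $N_0$ and $c>0$, depending only on $\rho$ and $m$, with the following property.*

*Let $G,R>0$, $N\ge N_0$, $T,Q\ge1$ and $d\ge Q+2T+3$. Consider any deterministic $m$-visit method that uses at most $T$ rounds and $Q$ queries. There are $N$ equally weighted, $\rho$-similar devices with convex, $C^\infty$, $G$-Lipschitz objectives and $\|w^*\|\le R$, on which its output $\hat w$ satisfies*
$$f(\hat w)-f^*\ge\frac{c\,GR}{T^{7/2}}.$$

The proof is in Appendix B. Its mechanism is as follows. Measure $D_{F_k}(w^*,\cdot)$ in units of its value when solver $k$ arrives. Each visit can be made to remove only about $\rho$ units, so about $1-m\rho$ units remain when the solver leaves. The remainder is placed where this solver has only a $\rho$ fraction of the global curvature. Its successor can therefore be made to see $(1-m\rho)/\rho$ units, which is more than one below the threshold.

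The main difficulty is to arrange this for arbitrary queries while keeping similarity at every point of $\mathbb R^d$.

**Corollary 5 (Sharp Threshold).** *Fix $\rho$ and $m$. Consider $\rho$-similar, differentiable, convex, $G$-Lipschitz devices with $\|w^*\|\le R$. Assume there are enough devices and that the dimension is large relative to the query budget. Then the round complexity of deterministic $m$-visit methods is*
$$O\big(\log(GR/\epsilon)\big)\ \text{ if }\rho>\tfrac1{m+1},\qquad\Omega\big((GR/\epsilon)^{2/7}\big)\ \text{ if }\rho<\tfrac1{m+1}.$$

### C. Below the Threshold: Random Sampling

The instance in Theorem 4 depends on the order of the solvers. For Algorithm 1, a single instance defeats most random orders, and its condition number can be controlled.

**Theorem 6 (Stalling).** *Let $0<\rho<1/(m+1)$. There is $c=c(\rho,m)>0$ with the following property. Let $L\ge\lambda>0$, $\eta>0$, $\mu\ge0$ and $1\le J\le c(L/\lambda)^{1/6}$. In some finite dimension, there are finitely many weighted devices and a point $w^0\ne w^*$ such that:*

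- *all $F_k$ are $L$-smooth, $\lambda$-strongly convex and minimized at $w^*$;*
- *the devices have overlap $\rho$;*
- *with probability at least $1/2$, Algorithm 1 has $f(w^J)-f^*\ge c\,\Phi(w^0)$.*

See Appendix C for the proof. On these instances, FedProx with $\mu=0$ and exact solves returns $w^*$ in one round. The failure is therefore due to the gradient correction, although the gradient used in it is exact.

### D. Finite Samples and Non-smooth Losses

Small datasets need not have comparable Hessians, so we now place the assumption on distributions. Let $\ell(\cdot\,;z)$ be convex and $G$-Lipschitz, with a fixed measurable subgradient selection $\nabla\ell$. Gradients and divergences of averaged losses are defined by averaging this selection.

Each newly contacted device independently has a random distribution $\mathcal D_k$ satisfying
$$\mathbb E\,\mathcal D_k=\mathcal D,\qquad\mathcal D_k\ge\rho\,\mathcal D .$$
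It holds $n$ independent samples from $\mathcal D_k$, with empirical loss $F_k$. The objective is $f=\mathbb E_{z\sim\mathcal D}\,\ell(\cdot\,;z)$, and $\|w^*\|\le R$. Let $\zeta^2$ bound $\mathbb E\|\nabla F_k(w)-\nabla f(w)\|^2$ for all $w$. One may always take $\zeta=G$.

Start from $w^0=0$ and modify step 2 of Algorithm 1. The estimate $g$ averages the gradients of $K$ new devices at $u_{i-1}$. The solver forms the empirical loss $\hat F$ of a fresh batch of $\lfloor n/m\rfloor$ of its samples. It then draws $u_i$ from the density proportional to
$$\exp\Big(-\tfrac1\tau\Big[\hat F(u)+\langle\eta g-\nabla\hat F(u_{i-1}),u\rangle+\tfrac\mu2\|u\|^2\Big]\Big).\tag{2}$$

**Theorem 7 (Statistical Version).** *Let $\rho>1/(m+1)$ and $n\ge\max\{m,3\}$. For suitable $\eta,\mu,\tau$ and $J=O(\log n)$,*
$$\mathbb Ef(w^J)-f^*=O\Big(\frac{\zeta R}{\sqrt K}+\frac{GR\sqrt{d\log n}}{n}\Big),$$
*with constants depending only on $\rho$ and $m$.*

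The proof (Appendix D) uses the stability of the regularized exponential mechanism of Gopi, Lee and Liu [21].

## V. Discussions

Li et al. [3] suggested decaying the correction term or pipelining it with stale gradients. Under a deterministic schedule that limits each device to $m$ solver rounds, both variants fall within Definition 2, provided their subproblems have a positive proximal term. So do momentum, averaging and line search. Theorem 4 shows that none of these restores logarithmic complexity below the threshold. Keeping a solver for a few more rounds does.

Several questions remain open:

- We do not prove a lower bound for all randomized methods. Theorem 6 covers only Algorithm 1, and its dimension is exponential in $J$.
- The functions in Theorem 4 are smooth, but we do not bound their smoothness constant.
- We do not claim that the exponents $2/7$ and $1/6$ are optimal.
- At $\rho=1/(m+1)$, we prove only the $O(1/J)$ upper bound.

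## Appendix

Auxiliary notation is local to each subsection. Implicit constants depend only on $\rho$ and $m$.

### A. Proof for Theorem 3

For points $u,w$ and a convex function $h$, put $\xi=\nabla h(u)-\nabla h(w)+\eta\nabla f(w)$. Expanding the divergences gives
$$\begin{aligned}\langle\xi,u-w^*\rangle={}&D_h(u,w)+D_h(w^*,u)-D_h(w^*,w)\\&+\eta\big[f(u)-f^*-D_f(u,w)+D_f(w^*,w)\big].\end{aligned}\tag{3}$$
If $\eta f\preceq h$, then $D_h\ge\eta D_f$, and so
$$\eta(f(u)-f^*)+D_h(w^*,u)\le D_h(w^*,w)-\eta D_f(w^*,w)+\langle\xi,u-w^*\rangle.\tag{4}$$

**(a)** Up to a constant, the objective in (1) is $D_{F_k}(u,w)+\rho\langle\nabla f(w),u-w\rangle$. It vanishes at $w$ and is at least $\rho(f(u)-f(w))$. Since $f$ has bounded level sets, a minimizer exists, and $f$ never increases along the iterates.

Optimality gives $\xi=0$ with $h=F_k$. Sum (4) over a session and use $D_{F_k}(w^*,u_m)\ge\eta D_f(w^*,u_m)$:
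$$\eta\sum_{i=1}^m\Phi(u_i)\le D_{F_k}(w^*,u_0)-\eta D_f(w^*,u_0).\tag{5}$$
The device is independent of $u_0$, so
$$\mathbb E\,\Phi(w^t)\le q\,\mathbb ED_f(w^*,w^{t-1})\le q\,\mathbb E\,\Phi(w^{t-1}).$$
For $q=1$, the first inequality telescopes to $\sum_t(\mathbb Ef(w^t)-f^*)\le\Phi(w^0)$. Monotonicity of $f$ gives the second claim.

**(b)** Start at $0$, take $\eta=\rho b$, and center the proximal term at $0$. In the first step of each later session, replace $\eta\nabla f(u_0)-\nabla F_k(u_0)$ by its average over the $m$ iterates of the preceding session. Each step takes one gradient round and one solver round.

For that first step, average (4) over these $m$ points. In every step, the averaged $\xi$ equals $-\mu u$, and $-\mu\langle u,u-w^*\rangle\le\mu R^2/4$. Let $\bar\Phi_t$ be the mean of $\Phi$ over session $t$, with $\bar\Phi_0=\Phi(0)$. Since $D_{F_k}\le bD_f$, the argument for (5) gives
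$$\bar\Phi_t\le q\bar\Phi_{t-1}+\mu R^2/(4\eta).$$
With $\mu=2\eta(1-q)\epsilon/R^2$, we get $\bar\Phi_J\le q^JGR+\epsilon/2\le\epsilon$. Output the mean of the last session's iterates. ∎

### B. Proof for Theorem 4

The *tangent* of a differentiable function at $x$ is its first-order affine approximation there.

**Lemma 8 (Smoothing).** *Let $Y$ be a finite set of points. Let $M$ and $P_x$, $x\in Y$, be affine functions, with $P_x$ strictly the largest of them at $x$. For every $\delta>0$, there is a strictly convex $C^\infty$ function $g>M$ whose tangent at each $x\in Y$ is $P_x$. Every tangent of $g$ is a convex combination of the given functions, plus an affine function whose slope and constant term have size at most $\delta$.*

*Proof.* Let $\omega(u)=\sqrt{1+\|u\|^2}$. Its tangents $\omega_x$ have slope and constant term of size at most one. For small $\nu>0$, the function $P_x-\nu\omega_x$ is still strictly the largest at $x$ among $M$ and all the $P_{x'}-\nu\omega_{x'}$.

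Convolve the maximum of these functions with a smooth symmetric probability kernel of small radius, and add $\nu\omega$. Convolution preserves affine functions, which gives the prescribed tangents and $g>M$. Each tangent of the convolution is an average of slightly translated pieces, which gives the last claim. ∎

**Enforcing similarity.** Fix $r$ with $\rho<r<1/(m+1)$. Choose $b>1$, $A>0$ and $N_0\ge2$ so that
$$a:=\rho b<\frac{rA}{A+2},\qquad1+\frac2{N_0-1}<b .$$
Let $\Sigma$ be the vertex set of the polytope
$$\mathcal P=\Big\{\sigma\in[a,b]^N:\ \tfrac1N\textstyle\sum_k\sigma_k=1\Big\}.$$
We will construct one convex function $g_\sigma$ for each $\sigma\in\Sigma$ and set $F_k=\sum_\sigma\sigma_kg_\sigma$. Then $f=\sum_\sigma g_\sigma$, and $af\preceq F_k\preceq bf$ holds automatically.

For $t\in\mathbb R^\Sigma$, write $[t]=\sum_\sigma t_\sigma\sigma\in\mathbb R^N$. The mean of the entries of $[t]$ is $\sum_\sigma t_\sigma$. By symmetry, the uniform probability vector $\pi$ on $\Sigma$ has $[\pi]=\mathbf 1$.

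Call $y\in\mathbb R^N$ *admissible* if its mean $\bar y$ is positive and $a\bar y<y_k<b\bar y$ for all $k$. In that case $y/\bar y$ lies in the relative interior of $\mathcal P$. Hence $y=[t]$ for some $t$ with all entries positive.

Let $z_k\in\mathbb R^N$ have entry $1$ at $k$ and $-1/(N-1)$ elsewhere. For $1\le i\le m$, define
$$y_0=A\mathbf 1,\qquad y_{k,i}=A(\mathbf 1-ir\,z_k),\qquad s_{k,i}=2\cdot\mathbf 1-\big(2+(1-ir)A\big)z_k .$$
We call $y_0$ and the $y_{k,i}$ *base vectors*.

**Lemma 9.** *Every base vector is admissible. So is $y+s_{k,i}$, for every base vector $y$ other than the $y_{k,i'}$ with $i'\ge i$.*

*Proof.* A base vector has mean $A$. Since $1-mr>r$, its entries lie between $rA$ and $A(1+\frac1{N-1})$. This is the only place where the threshold is used.

The vector $y+s_{k,i}$ has mean $A+2$. Its $k$th entry is at least $(1-(i-1)r)A-(1-ir)A=rA$, and its other entries are at least $rA+2$. All its entries are at most $(A+2)(1+\frac2{N-1})$. ∎

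For each base vector $y$, fix a positive vector $t'(y)$ with $[t'(y)]=y$. Take $t'(y_0)=A\pi$.

**The adversary's state.** The adversary keeps a finite set $X$ of recorded points and a candidate minimizer $p$. It also keeps affine functions $M_\sigma$ and $P_{\sigma,x}$ for $\sigma\in\Sigma$ and $x\in X$. Write $M$ and $P_x$ for the corresponding $\mathbb R^\Sigma$-valued maps. Initially $X=\emptyset$, $p=0$ and $M\equiv\pi$. Between rounds, three invariants hold.

- **(I1)** For every $\sigma$ and $x\in X$, $P_{\sigma,x}$ is strictly the largest at $x$ among the stored functions with index $\sigma$. Also $\sum_\sigma M_\sigma\equiv1$.
- **(I2)** All answers so far are correct for any differentiable convex functions $F_k$ whose tangent at each $x\in X$ is $[P_x]_k$.
- **(I3)** For $x\in X$, we have $-[P_x(p)]=y(x)+h(x)\mathbf 1$ with $h(x)\ge0$. Here $y(x)$ is either $y_0$, or $y_{k,i}$ for a visit $(k,i)$ that has already occurred.

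Invariant (I2) can cover local solves because $x$ minimizes $F_k+\psi$ exactly when $-\nabla F_k(x)\in\partial\psi(x)$.

**Moves.** In a *move*, the adversary picks a unit vector $e$ orthogonal to $X$ and to the vectors used in earlier moves. It replaces $p$ by $p+e$ and adds a multiple of $\langle e,\cdot\rangle$ to each stored function.

Before the move, all stored slopes lie in the span of $X$ and the earlier move vectors. The construction in Lemma 8 preserves this when new tangents are recorded. A move therefore has three properties:

1. It changes no value on $X$.
2. It can give each stored function any desired value at the new $p$.
3. A linear combination of stored functions is unchanged if its new value at the new $p$ equals its old value at the old $p$.

Values at $p$ that we do not specify below are kept.

**Gradient rounds.** Apply Lemma 8 for each $\sigma$, with $Y=X$. Add each new listed point $x$ to $X$, and let $P_{\sigma,x}$ be the tangent of the resulting function at $x$. Strict convexity gives (I1).

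Make a move that sets $P_x(p)=-A\pi$ for the new points. Then answer all queries using $[P_x]$. Invariant (I3) holds for the new points with $y(x)=y_0$ and $h(x)=0$.

**Solver rounds.** Suppose this is the $i$th visit to device $k$, and write $s=s_{k,i}$.

*Step 1: create a point where only device $k$ has a low value.* For $y_0$ and each base vector $y$ in use, Lemma 9 provides a positive vector $t(y)$ with $[t(y)]=y+s$. Put $v=t(y_0)-A\pi$, so that $[v]=s$ and $\sum_\sigma v_\sigma=2$. Make a move, with vector $e$, that sets
$$P_x(p)=v-t(y(x))-h(x)\pi\quad(x\in X),\qquad M(p)=v-\pi.\tag{6}$$
By (I3) and property 3, every $[P_x]$ and the sum $\sum_\sigma M_\sigma$ are unchanged.

Define $P_p=M+\pi\langle e,\cdot\rangle$. It equals $M$ on $X$. At $p$ it equals $v$, which exceeds all the values in (6) in every entry. Lemma 8 therefore applies with $Y=X\cup\{p\}$ and gives functions $\tilde g_\sigma$. The function $\tilde F=\sum_\sigma\sigma_k\tilde g_\sigma$ satisfies
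$$\tilde F(p)=s_k=-(1-ir)A .$$

*Step 2: answer.* Answer every query of the round truthfully for $\tilde F$. Add all new query points and returned minimizers to $X$, and record the tangents of the $\tilde g_\sigma$ there. Discard $P_p$ unless $p$ was among these points. Strict convexity gives (I1).

*Step 3: hide the progress.* For each new point $x$, put
$$h(x)=\tilde F(p)-[P_x(p)]_k,$$
which is nonnegative by convexity. Make a move that sets
$$P_x(p)=-t'(y_{k,i})-h(x)\pi$$
for the new points. This gives (I3) with $y(x)=y_{k,i}$.

The $k$th entry of $[P_x(p)]$ is $-(1-ir)A-h(x)$ both before and after this move. Hence $[P_x]_k$ is unchanged. The tangents of the other devices at $x$ may change, but they have not been revealed. Thus (I2) holds.

**The final instance.** Record the output $\hat w$ through one extra gradient round. Make a last move that sets
$$P_x(p)=-t'(y(x))-h(x)\pi\quad(x\in X),\qquad M(p)=\pi .$$
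Again, every $[P_x]$ and $\sum_\sigma M_\sigma$ are unchanged.

Put $P_p=M-\pi$. It vanishes at $p$, where all entries of the $P_x$ are negative, and it lies below $M$ everywhere. Apply Lemma 8 with $Y=X\cup\{p\}$ and with $M-2\pi$ in place of $M$. This gives the functions $g_\sigma$.

By (I2), the deterministic method produces the same transcript and output on this instance. The tangent of $f$ at $p$ is $\sum_\sigma P_{\sigma,p}\equiv0$, so $p$ minimizes $f$ and $f^*=0$. By (I1), $f(\hat w)>1$.

**Size of the instance.** There are at most $2T+2$ moves and $Q+1$ recorded points. Hence $d\ge Q+2T+3$ suffices, and $\|p\|\le\sqrt{2T+2}$. In every use of Lemma 8, take $\delta$ with $b|\Sigma|(1+\sqrt{2T+2})\,\delta\le1$.

Let $H$ be the largest value of $h$ before a solver round, or zero if $X$ is empty. At most $T+1$ base vectors are involved in that round, and each $t(y)$ sums to $A+2$. By (6) and Lemma 8, a new point has
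$$\begin{aligned}h(x)&=\sum_\sigma\sigma_k\big(v_\sigma-P_{\sigma,x}(p)\big)\\&\le\sum_\sigma\sigma_k\Big((H+1)\pi_\sigma+\sum_yt_\sigma(y)\Big)+1\\&\le H+2+b(T+1)(A+2).\end{aligned}$$
The last line uses $[\pi]=\mathbf 1$. Thus $h=O(T^2)$ throughout.

For each $\sigma$, let $V_\sigma$ be the largest absolute value at $p$ of a stored function with index $\sigma$. Apart from the smoothing error, at any time it is at most
$$|v_\sigma|+\sum_y\big(t_\sigma(y)+t'_\sigma(y)\big)+O(T^2)\,\pi_\sigma .$$
Here $v$ and $t$ come from the latest solver round, if there is one, and the sums have $O(T)$ terms. Therefore $\sum_\sigma V_\sigma=O(T^2)$.

Let $\Lambda$ be the sum over $\sigma$ of the largest stored slope norm with index $\sigma$. The slope added in a move is the difference of two values at $p$, so each move increases $\Lambda$ by $O(T^2)$. Smoothing and introducing $P_p$ increase it by $O(1)$. Hence each $F_k$ is $O(T^3)$-Lipschitz.

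We have an error greater than $1$, a Lipschitz constant $O(T^3)$ and a radius $O(T^{1/2})$. These bounds are known before the interaction starts, so rescaling arguments and values proves the theorem. ∎

### C. Proof for Theorem 6

Let $H=mJ$. By choosing $c$ small, we may assume $L/\lambda\ge CH^6$ for a large constant $C$.

**Extreme parameters.** If all devices hold $hw^2/2$ on $\mathbb R$, each update multiplies $w$ by $1-\eta h/(h+\mu)$. If $\eta\lambda/(\lambda+\mu)\le1/(2H)$, take $h=\lambda$. If $\eta L/(L+\mu)\ge2$, take $h=L$. In both cases $|w^J|\ge|w^0|/2$, which proves the claim.

Otherwise $\eta>1/(2H)$ and $\mu<2H\eta\lambda$. Also $\eta<2+2\mu/L\le2+\eta/2$. We may therefore assume
$$1/(2H)<\eta<4,\qquad\mu<8H\lambda.\tag{7}$$

**A tree of trajectories.** Device $0$ has weight $1/(4J)$. Devices $1,\dots,n$ share the remaining weight equally, where $n\ge4J$ will be large.

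Start with a root of session $0$ and depth $0$. For each node $\alpha$ of session $t-1<J$, and each device $k\ge1$ that does not own $\alpha$, create a *chain* of nodes $(\alpha,k,j)$ with $1\le j\le m$. These nodes belong to session $t$, are owned by $k$, and have depths $(t-1)m+j$. Add one more node $*$, of depth $H+1$ and in no session.

Using orthonormal vectors indexed by depths and by nodes, place node $\beta$ at
$$x_\beta=e_{\operatorname{depth}(\beta)}+e_\beta .$$
All distances between nodes are at most $2$. Let $w^0$ be the position of the root.

Below we specify values $\phi_\beta$, divergences $\Delta(\beta,\alpha)$ with $\Delta(\alpha,\alpha)=0$, and discounts $d_1,\dots,d_m$. For $\alpha\ne*$, the map $\beta\mapsto\phi_\beta-\Delta(\beta,\alpha)$ will be a function of depth plus a multiple of the indicator of $\alpha$, both of size $O(H)$. It therefore equals $\langle y_\alpha,x_\beta\rangle$ for a vector $y_\alpha$ of norm $O(H^{3/2})$. Put $y_*=0$ and $\Delta(\beta,*)=\phi_\beta-\phi_*$.

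Every device will take the value $\phi_\beta$ at $x_\beta$. Its gradients $g_{k,\beta}$ are defined as follows.

- At $*$, all gradients are zero.
- If $k$ has a chain starting from $\alpha$, then $g_{k,\alpha}=y_\alpha+\sum_jd_je_{(\alpha,k,j)}$.
- Along that chain, with $u_0=\alpha$ and $u_i=(\alpha,k,i)$,
$$g_{k,u_i}=g_{k,u_{i-1}}-\eta y_{u_{i-1}}-\mu(x_{u_i}-x_{u_{i-1}}).\tag{8}$$
- In all other cases with $k\ge1$, $g_{k,\alpha}=y_\alpha$.
- The gradient of device $0$ is determined by $\sum_kp_kg_{k,\alpha}=y_\alpha$.

A node has at most one owner, and the discount vectors of different devices are orthogonal. Hence $g_{0,\alpha}-y_\alpha\to0$ uniformly as $n\to\infty$.

Put $D_k(\beta,\alpha)=\phi_\beta-\phi_\alpha-\langle g_{k,\alpha},x_\beta-x_\alpha\rangle$. We first show that for $\mu=0$, $k\ge1$ and some $\gamma=\Omega(1/H)$,
$$D_k(\beta,\alpha)\ge\rho\Delta(\beta,\alpha)+\gamma/2\qquad(\beta\ne\alpha).\tag{9}$$
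We will have $\Delta\ge\gamma$ off the diagonal. Since $\rho<1/2$, (9) holds wherever $D_k=\Delta$.

It remains to treat a chain $u_0=\alpha,u_1,\dots,u_m$ of device $k$. Let $d(\beta)=d_j$ if $\beta=u_j$ with $j\ge1$, and $d(\beta)=0$ otherwise. Then, for $0\le i\le m$,
$$D_k(\beta,u_i)=S_i(\beta)-S_i(u_i),$$
where
$$S_i(\beta)=\Delta(\beta,\alpha)-d(\beta)+\eta\sum_{l<i}\big(\phi_\beta-\Delta(\beta,u_l)\big).$$
Fix $\rho<r<r'<1/(m+1)$.

**Case 1: $\eta\ge r'$.** Choose a constant $0<\gamma\le(r-\rho)/2$ with $r'(1-\gamma)\ge r+2\gamma$. Set $\phi_*=-\gamma$, all other $\phi_\beta=0$, and $d_j=1-jr$. For $\alpha\ne*$ and $\beta\neq\alpha$, set
$$\Delta(\beta,\alpha)=\begin{cases}1-\gamma,&\beta=*,\\1,&\beta\ne*\text{ is deeper than }\alpha,\\\gamma,&\text{otherwise.}\end{cases}$$
At the start of a chain, $D_k(u_j,\alpha)=jr\ge\rho+\gamma$.

Now let $i\ge1$, so that $S_i(u_i)=ir-\eta i$. For $\beta\notin\{u_i,*\}$, let $\nu$ count the indices $l<i$ for which $\beta$ is deeper than $u_l$. Then
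$$D_k(\beta,u_i)\ge\Delta(\beta,\alpha)-d(\beta)-ir+\eta(1-\gamma)(i-\nu).$$

- If $\nu<i$, then $\Delta(\beta,\alpha)-d(\beta)\ge\nu r$. Thus $D_k(\beta,u_i)\ge2\gamma$, while $\Delta(\beta,u_i)=\gamma$.
- If $\nu=i$, then $\Delta(\beta,\alpha)-d(\beta)\ge(i+1)r$. Thus $D_k(\beta,u_i)\ge r\ge\rho+\gamma$.

Finally, $D_k(*,u_i)=1-\gamma-ir\ge\rho+\gamma$. This proves (9). Every node other than $*$ has value $\gamma$ above $\phi_*$, and the prescribed data give $\Phi(w^0)=1$.

**Case 2: $\eta<r'$.** Set $\phi_*=-2H$ and $\phi_\beta=-\operatorname{depth}(\beta)$ for $\beta\ne*$. Put
$$\gamma=\frac\eta{24},\qquad d_j=\frac\eta8,\qquad B_j=\frac{\eta j^2}{2(1-\eta)},\qquad A=\frac{3H}{r'-\rho}.$$
For $\alpha$ in session $s$ and $\beta\ne\alpha$, set
$$\Delta(\beta,\alpha)=\begin{cases}\gamma,&\beta\text{ is in a session}\le s,\\B_j,&\beta\text{ is at step }j\text{ of session }s+1,\\A,&\text{otherwise.}\end{cases}$$
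All these numbers lie in $[\gamma,A]$. At the start of a chain, $D_k(u_j,\alpha)=B_j-\eta/8\ge\rho B_j+\eta/8$.

Let the chain belong to session $t$, and let $i\ge1$. Add $(t-1)m$ to all values $\phi$, which does not affect differences of $S_i$. For $\beta$ at step $j$ of session $t$,
$$S_i(\beta)=\tfrac\eta2(j-i)^2-\tfrac\eta2i^2-d(\beta)-\theta,\qquad0\le\theta\le\eta m\gamma\le\gamma .$$
In particular, $S_i(u_i)\le-\eta i^2/2-\eta/8$. For $\beta$ in an earlier session, $S_i(\beta)\ge-\gamma$. In both situations, if $\beta\ne u_i$, then
$$D_k(\beta,u_i)\ge\eta/8-\gamma=2\gamma,\qquad\Delta(\beta,u_i)=\gamma .$$
For every other $\beta$, including $*$,
$$D_k(\beta,u_i)\ge S_i(\beta)\ge A-\eta m(A+2H)\ge r'A-2H\ge\rho A+1 .$$
This proves (9). Every node other than $*$ has value at least $H$ above $\phi_*$, and the prescribed data give $\Phi(w^0)=2H+A=O(H)$.

**Interpolation.** Multiplying all objectives and $\mu$ by a common factor does not change the iterates. We may therefore assume $\lambda=\gamma/(256H)$, so that $\mu\le\gamma/32$ by (7).

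The proximal terms in (8) telescope and change each $D_k$ by at most $4\mu\le\gamma/8$. For large $n$, (9) thus holds with margin $\gamma/4$ for all devices, including device $0$.

For each $k$, consider the data
$$\Big(x_\beta,\ \phi_\beta,\ \frac{g_{k,\beta}-\rho y_\beta}{1-\rho}\Big)_\beta .$$
Its divergences between distinct nodes are at least $\gamma/4$. They remain at least $\gamma/8$ after subtracting $\lambda\|x\|^2/2$. Its gradients have norm $O(H^{3/2})$.

By [19], finite first-order data are interpolated by an $L'$-smooth convex function if every pairwise divergence is at least the squared difference of the gradients divided by $2L'$. So these data are interpolated by a $\lambda$-strongly convex function $V_k$ with smoothness constant
$$O(H^3/\gamma)=O(H^6)\,\lambda\le L .$$

Set $f=\sum_kp_kV_k$ and $F_k=\rho f+(1-\rho)V_k$. Then $\sum_kp_kF_k=f$, the devices have overlap $\rho$, and
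$$\nabla f(x_\beta)=y_\beta,\qquad\nabla F_k(x_\beta)=g_{k,\beta}.$$
In particular, all $F_k$ are minimized at $x_*$.

With probability at least $1/2$, device $0$ is never drawn and no device is drawn twice in a row. On that event, (8) is the optimality condition of (1) at every step. All iterates then lie on the tree, where $f-f^*\ge c\,\Phi(w^0)$. ∎

### D. Proof for Theorem 7

Choose a constant $\theta>0$ so small that $\beta=e^{-\theta}$ satisfies
$$q':=\frac{1-\beta\rho}{m\rho\beta^m}<1 .$$
Let $\epsilon=\zeta R/\sqrt K+GR\sqrt{d\log n}/n$. For a large constant $C$, set
$$\eta=\beta\rho,\qquad\mu=\frac\epsilon{R^2},\qquad\tau=\frac{CG^2\log n}{\mu n^2}.$$
Then $\tau d=O(\epsilon)$.

Let $h$ be the solver's population loss. Each sample divergence $D_{\ell(\cdot;z)}$ is nonnegative, so $D_h\ge\rho D_f$. Consider one step, from $w=u_{i-1}$ to $u=u_i$.

**Optimality in expectation.** For any fixed $x$, integration by parts in (2) gives
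$$\mathbb E_u\big\langle\nabla\hat F(u)-\nabla\hat F(w)+\eta g+\mu u,\ u-x\big\rangle=\tau d.\tag{10}$$
Taking $x=0$ shows that every iterate has $L^2$ norm at most $3G/\mu+\sqrt{\tau d/\mu}=O(nR)$.

**Generalization.** Condition on $\mathcal D_k$, $w$ and $g$. Let $p_S$ be the density (2) for a batch $S$ of size $n'=\lfloor n/m\rfloor$. Form $S'$ by replacing one sample with an independent $z'\sim\mathcal D_k$.

The function $Z=\log(p_S/p_{S'})$ is $4G/(n'\tau)$-Lipschitz, and $p_S$ is $(\mu/\tau)$-strongly log-concave. Concentration for such measures [22] gives
$$\mathbb E_{p_S}e^{s(Z-\mathbb EZ)}\le e^{s^2v/2}\quad(s\in\mathbb R),\qquad v=\frac{16G^2}{n'^2\tau\mu}.$$
Since $\mathbb E_{p_S}e^{-Z}=1$, we have $\mathbb EZ\le v/2$. For large $C$, it follows that
$$p_S(Z>\theta)\le e^{-\theta^2/(8v)}\le n^{-6}.$$

The statistic $W(u,z)=D_{\ell(\cdot;z)}(u,w)+D_{\ell(\cdot;z)}(w^*,u)$ is nonnegative. Splitting on the event $\{Z\le\theta\}$ therefore gives
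$$\mathbb E_{p_S}W(u,z')\le e^\theta\,\mathbb E_{p_{S'}}W(u,z')+\mathbb E_{p_S}\big[W(u,z')\mathbf 1_{Z>\theta}\big].$$
Now take full expectations. The left side becomes a population average. By symmetry, the first term on the right becomes $e^\theta$ times an empirical average. Since $W\le2G(\|u-w\|+\|u-w^*\|)$, Cauchy–Schwarz bounds the last term by $O(nGR)\,n^{-3}=O(\epsilon)$. Hence
$$\mathbb E\big[D_{\hat F}(u,w)+D_{\hat F}(w^*,u)\big]\ge\beta\,\mathbb E\big[D_h(u,w)+D_h(w^*,u)\big]-O(\epsilon).\tag{11}$$

**Contraction.** Let $e=g-\nabla f(w)$. We have
$$-\langle\eta e+\mu u,u-w^*\rangle\le\frac{\|\eta e+\mu w^*\|^2}{4\mu},$$
and the right side has expectation $O(\epsilon)$. The batch is fresh, so $\mathbb ED_{\hat F}(w^*,w)=\mathbb ED_h(w^*,w)$. Combine (3) for $\hat F$, (10) at $x=w^*$, and (11). Using $\beta D_h\ge\eta D_f$, we obtain
$$\begin{aligned}&\mathbb E\big[\eta(f(u_i)-f^*)+\beta D_h(w^*,u_i)\big]\\&\qquad\le\mathbb E\big[D_h(w^*,u_{i-1})-\eta D_f(w^*,u_{i-1})\big]+O(\epsilon).\end{aligned}$$
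Multiply by $\beta^{i-1}$ and sum over the session. The solver is independent of $u_0$, and $D_h(w^*,u_m)\ge\rho D_f(w^*,u_m)$. Thus
$$\rho\beta^m\sum_{i=1}^m\mathbb E\,\Phi(u_i)\le(1-\beta\rho)\,\mathbb ED_f(w^*,u_0)+O(\epsilon).$$
This gives $\mathbb E\,\Phi(w^t)\le q'\,\mathbb E\,\Phi(w^{t-1})+O(\epsilon)$. Since $\Phi(0)\le GR\le n\epsilon$, a total of $J=O(\log n)$ sessions gives $\mathbb E\,\Phi(w^J)=O(\epsilon)$. ∎
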